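\documentclass[reqno,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\dist}{\mathrm{dist}}

\title[Error bounds for polynomial complementarity problems]
{An elementary proof of the error bound for complementarity problems with polynomial data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For polynomial maps $f, g \colon \R^n \to \R^n$ of degree at most $d,$ let $S$ be the set of points $x$ with
$$f(x) \ge 0, \quad g(x) \ge 0, \quad \langle f(x), g(x) \rangle = 0.$$
Ph\d{a}m and Nguy\~{\^e}n proved that, on compact sets, $\dist(x, S)^\alpha$ is at most a constant times $\|\min\{f(x), g(x)\}\|,$ where $\alpha = (d + 1)(3d)^{3n - 2}.$ Their argument depends on an effective \L ojasiewicz gradient inequality. We give a short self-contained proof, which touches a graph by a paraboloid and counts dimensions of spaces of polynomials. It yields the smaller exponent $(n + 1)(4d - 2)^n.$
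\end{abstract}

\maketitle

\section{Introduction}

Two polynomial maps $f, g \colon \R^n \to \R^n$ of degree at most $d$ define a {\em polynomial complementarity problem}, which asks for the points $x \in \R^n$ satisfying
$$f(x) \ge 0, \quad g(x) \ge 0, \quad \langle f(x), g(x) \rangle = 0.$$
These points form a closed set $\SOL(f, g).$ They are the zeros of the {\em natural map}
$$\m(x) := \min\{f(x), g(x)\},$$
the minimum being taken in each coordinate. We are concerned with {\em error bounds}
\begin{equation}\label{EB}
c\, \dist(x, \SOL(f, g))^{\alpha} \ \le \ \|\m(x)\| \quad \textrm{ for all } \quad x \in K,
\end{equation}
in which $K$ is compact, $c$ is positive, and $\alpha$ depends only on $n$ and $d.$

For affine maps, a theorem of Robinson \cite{Robinson} gives $\alpha = 1.$ Hu, Wang and Huang \cite{HWH} treated a class of quadratic problems, and Ling, Ling and He \cite{LLH} obtained Lipschitzian bounds under additional hypotheses. The general result is due to Ph\d{a}m and Nguy\~{\^e}n \cite[Theorem~5.1]{PN}: for arbitrary $f$ and $g,$ the bound \eqref{EB} holds with
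$$\alpha = \mathscr{R}(3n - 1, d + 1) := (d + 1)(3d)^{3n - 2}.$$
They split $\SOL(f, g)$ into $2^n$ pieces and apply to each piece the error bound for polynomial systems of Li, Mordukhovich and Ph\d{a}m \cite{LMP} (see also \cite{HP}). That bound is derived, by nonsmooth analysis, from the effective \L ojasiewicz gradient inequality of D'Acunto and Kurdyka \cite{DK}, and most of the difficulty lies in these two results.

The other general approaches to explicit exponents that we know use either the same gradient inequality (Kurdyka and Spodzieja \cite{KS}) or effective quantifier elimination (Solern\'o \cite{Solerno}, Basu and Mohammad-Nezhad \cite{BM}). Sharper exponents are known for isolated zeros (Gwo\'zdziewicz \cite{Gw}, Koll\'ar \cite{Kollar}) and for convex systems (Yi, Li and Pong \cite{YLP}), but $\SOL(f, g)$ need not be finite or convex.

In this paper we prove the theorem of Ph\d{a}m and Nguy\~{\^e}n from first principles. More precisely:
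\begin{enumerate}
\item[(i)] We obtain \eqref{EB} for every $\alpha \ge (n + 1)(4d - 2)^n,$ a range that contains their exponent. Only linear algebra and calculus are used. In particular, we need no gradient inequality, subdifferentials, semialgebraic geometry or B\'ezout theorem.

\item[(ii)] We observe that, if a theorem of Perron is quoted in place of our dimension count, the same proof gives $\alpha = (2d - 1)^n + 1.$

\item[(iii)] We recover the affine and global versions \cite[Theorems~5.2 and~5.3]{PN}, again without quoting any error bound.
\end{enumerate}

The idea is as follows. Take a ball, with center $u$ and radius $s,$ that contains $x$ and no solution. Increase $t$ until the paraboloid $z \mapsto t(s^2 - \|z - u\|^2)$ touches the graph of a function comparable to $\|\m\|^2.$ Tangency forces a polynomial relation $Q(t, u, s) = 0$ of controlled degree, so $t$ cannot be much smaller than $|Q(0, u, s)|.$ We are free to move the ball a little, and so we can keep $|Q(0, u, s)|$ from being too small. The height of the paraboloid at $x$ is then the required lower bound.

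Each ingredient is classical. Touching by paraboloids is a standard device for elliptic equations \cite{CC}, and here it is a way of evaluating the Moreau envelope \cite{Moreau}. Estimating an extremal value through an algebraic equation that it satisfies is the principle behind the proofs of H\"ormander \cite{Hormander} and Solern\'o \cite{Solerno}, who get the equation from quantifier elimination. We have not found the present combination in the literature.

Section~\ref{Section2} proves two elementary facts about polynomials. Section~\ref{Section3} contains the proof of the main theorem, followed by the complements (ii) and (iii).

\section{Preliminaries}\label{Section2}

\subsection{Notations}
Norms and distances are Euclidean, and $\B(u, s)$ is the closed ball with center $u$ and radius $s.$ As in \cite{PN}, we put $\dist(x, \emptyset) := 1.$ For a nonzero polynomial or polynomial map $q,$ the symbol $q^\infty$ stands for its homogeneous part of top degree.

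\subsection{Algebraic dependence}
Any $n + 1$ polynomials in $n$ variables satisfy an algebraic relation (see \cite{Perron}). The usual dimension count also bounds its degree.

\begin{lemma}\label{Dependence}
Let $\mathbb{K}$ be a field and let $h_1, \ldots, h_{n + 1} \in \mathbb{K}[y_1, \ldots, y_n]$ have degree at most $e,$ where $e \ge 1.$ Then $A(h_1, \ldots, h_{n + 1}) = 0$ for some nonzero polynomial $A$ over $\mathbb{K}$ of degree at most $r := (n + 1)e^n - 1.$
\end{lemma}

\begin{proof}
The linear map $A \mapsto A(h_1, \ldots, h_{n + 1})$ sends polynomials of degree at most $r$ in $n + 1$ variables to polynomials of degree at most $er$ in $n$ variables. Its kernel is nonzero, because
\[
\binom{r + n + 1}{n + 1} \ = \ \frac{r + n + 1}{n + 1} \binom{r + n}{n} \ > \ e^n \binom{r + n}{n} \ \ge \ \binom{er + n}{n}. \qedhere
\]
\end{proof}

\subsection{Polynomials on small balls}
The next fact is a weak form of the classical estimates of Cartan and Remez.

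\begin{lemma}\label{SmallBall}
Let $q_1, \ldots, q_k$ be nonzero real polynomials on $\R^\ell$ of degree at most $M,$ where $M \ge 1.$ There is $c_0 > 0$ such that every ball $\B(p, \rho) \subset \R^\ell$ with $0 < \rho \le 1$ contains a point $w$ with
$$|q_j(w)| \ \ge \ c_0\, \rho^M \quad \textrm{ for all } \quad j = 1, \ldots, k.$$
\end{lemma}

\begin{proof}
Fix a unit vector $v$ at which no $q_j^\infty$ vanishes. The polynomial $\tau \mapsto q_j(p + \tau v)$ has leading coefficient $q_j^\infty(v),$ whatever $p$ is. These $k$ polynomials have at most $kM$ complex roots altogether, so the real numbers within $\rho/(2kM)$ of a root form a set of length at most $\rho.$ Take $\tau \in [-\rho, \rho]$ outside this set. Splitting into linear factors gives
\[
|q_j(p + \tau v)| \ \ge \ |q_j^\infty(v)| \left(\frac{\rho}{2kM}\right)^{M} \quad \textrm{ for all } j. \qedhere
\]
\end{proof}

\section{Error bounds}\label{Section3}

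Throughout this section, $f, g \colon \R^n \to \R^n$ are polynomial maps of degree at most $d,$ where $d \ge 1,$ and
$$S := \SOL(f, g), \qquad N := (n + 1)(4d - 2)^n.$$
Note that $N < (d + 1)(3d)^{3n - 2}.$ For $n = 1$ this says that $3d^2 - 5d + 4 > 0,$ and increasing $n$ by one multiplies the left side by at most $6d$ and the right side by $27d^3.$ Thus the following statement contains \cite[Theorem~5.1]{PN}.

\begin{theorem}\label{Main}
Let $\alpha \ge N;$ for instance, let $\alpha = \mathscr{R}(3n - 1, d + 1).$ For each compact set $K \subset \R^n$ there is $c > 0$ such that
$$c\, \dist(x, S)^{\alpha} \ \le \ \|\m(x)\| \quad \textrm{ for all } \quad x \in K.$$
\end{theorem}

We prepare the proof with two lemmas. The first replaces $\|\m\|^2$ by a function that is touched from above, at every point, by one of finitely many polynomials. Put
$$F := \sum_{i = 1}^n \psi(f_i, g_i), \quad \textrm{ where } \quad
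\psi(a, b) :=
\begin{cases}
a^2 + b^2 & \textrm{ if } a \le 0 \textrm{ and } b \le 0, \\
(\min\{a, b\})^2 & \textrm{ otherwise.}
\end{cases}$$
This is a squared Euclidean analogue of the function $\min_I \Phi_I$ of \cite{PN}. Let $\mathscr{P}$ be the finite set of polynomials $p_1 + \cdots + p_n$ with $p_i \in \{f_i^2, \, g_i^2, \, f_i^2 + g_i^2\}.$

\begin{lemma}\label{Touch}
The function $F$ is continuous and $\|\m\|^2 \le F \le 2\|\m\|^2.$ For each $y \in \R^n$ there is $P \in \mathscr{P}$ such that $P(y) = F(y)$ and $P \ge F$ near $y.$
\end{lemma}

\begin{proof}
The two formulas for $\psi$ agree on the boundary of the quadrant $\{a \le 0, b \le 0\},$ and on this quadrant $(\min\{a, b\})^2 = \max\{a^2, b^2\}.$ This gives the first assertion. For the second, observe that
$$\psi \le a^2 + b^2 \ \textrm{ on } \R^2, \qquad \psi \le a^2 \ \textrm{ on } \{b > 0\}, \qquad \psi \le b^2 \ \textrm{ on } \{a > 0\}.$$
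These three sets are open. Equality holds, respectively, when $\max\{a, b\} \le 0,$ when $b = \max\{a, b\} > 0,$ and when $a = \max\{a, b\} > 0.$ Choose $p_i$ according to the case in which $(f_i(y), g_i(y))$ falls.
\end{proof}

The second lemma provides an equation for the paraboloids tangent to the graph of a polynomial.

\begin{lemma}\label{Relation}
For each $P \in \mathscr{P}$ there is a real polynomial $Q_P(t, u, s)$ on $\R \times \R^n \times \R$ with the following properties:
\begin{enumerate}
\item[{\rm (i)}] The polynomial $Q_P(0, \cdot, \cdot)$ is nonzero and has degree at most $2N - 2.$

\item[{\rm (ii)}] $Q_P(t, u, s) = 0$ whenever $t > 0$ and some $y \in \R^n$ satisfies
\begin{equation}\label{Tangent}
P(y) = t(s^2 - \|y - u\|^2), \qquad \nabla P(y) = 2t(u - y).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Solving \eqref{Tangent} for $u$ and $s^2$ gives
\begin{equation}\label{Param}
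u = y + \frac{\nabla P(y)}{2t}, \qquad s^2 = \frac{P(y)}{t} + \frac{\|\nabla P(y)\|^2}{4t^2}.
\end{equation}
Regard the right sides as $n + 1$ polynomials $h_1, \ldots, h_{n + 1}$ in $y$ over the field $\R(t).$ Their degrees are at most $4d - 2,$ so by Lemma~\ref{Dependence} they satisfy a nonzero relation $A$ over $\R(t)$ of degree at most $N - 1.$ After clearing denominators and dividing by a power of $t,$ we may assume that the coefficients of $A$ lie in $\R[t]$ and do not all vanish at $t = 0.$ Then $Q_P(t, u, s) := A(u, s^2)$ satisfies (i). The identity $A(h_1, \ldots, h_{n + 1}) = 0$ holds in $\R[t, t^{-1}, y],$ so it can be evaluated at any $t > 0$ and $y \in \R^n.$ This gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
We first fix three constants. Let $c_0$ be given by Lemma~\ref{SmallBall} for the polynomials $Q_P(0, \cdot, \cdot),$ $P \in \mathscr{P},$ with $M = 2N - 2.$ Let $L > 0$ bound all the functions $|\partial Q_P / \partial t|$ on the compact set $[0, 1] \times (K + \B(0, 1)) \times [0, 4].$ Let $\Lambda \ge 6$ bound $\dist(\cdot, S)$ on $K.$

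There is nothing to prove for $x \in S,$ so let $x \in K \setminus S$ and put $\rho := \dist(x, S)/\Lambda \in (0, 1].$ Lemma~\ref{SmallBall}, applied to the ball of radius $\rho$ about $(x, 3\rho) \in \R^{n + 1},$ gives a point $(u, s)$ with $\|u - x\| \le \rho,$ $2\rho \le s \le 4\rho,$ and
\begin{equation}\label{Large}
|Q_P(0, u, s)| \ \ge \ c_0\, \rho^{2N - 2} \quad \textrm{ for all } \quad P \in \mathscr{P}.
\end{equation}

The ball $\B(u, s)$ lies in $\B(x, 5\rho),$ which misses $S,$ so $F > 0$ on it. The continuous function $z \mapsto (s^2 - \|z - u\|^2)/F(z)$ on $\B(u, s)$ is zero on the boundary and positive at $x.$ Hence it attains a positive maximum, which we call $1/t,$ at an interior point $y.$ In other words,
\begin{equation}\label{Below}
F(z) \ \ge \ t(s^2 - \|z - u\|^2) \quad \textrm{ for all } \quad z \in \B(u, s),
\end{equation}
with equality at $z = y.$ Take $P \in \mathscr{P}$ for this $y$ as in Lemma~\ref{Touch}. The polynomial $P(z) - t(s^2 - \|z - u\|^2)$ vanishes at $y$ and has a local minimum there. So \eqref{Tangent} holds, and $Q_P(t, u, s) = 0.$

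If $t \le 1,$ then \eqref{Large} and the mean value theorem give
$$c_0\, \rho^{2N - 2} \ \le \ |Q_P(0, u, s) - Q_P(t, u, s)| \ \le \ L t.$$
Thus, whether or not $t \le 1,$ we have $t \ge c_1 \rho^{2N - 2}$ with $c_1 := \min\{1, c_0/L\}.$ Finally, \eqref{Below} at $z = x$ yields
$$2\|\m(x)\|^2 \ \ge \ F(x) \ \ge \ 3\rho^2 t \ \ge \ 3c_1 \rho^{2N} \ \ge \ 3c_1 \rho^{2\alpha}.$$
The theorem follows with $c := \sqrt{c_1}\, \Lambda^{-\alpha}.$
\end{proof}

The remainder of the section consists of complements. The first two concern the size of the exponent.

\begin{remark}\label{PerronRemark}
Theorem~\ref{Main} remains true with $(2d - 1)^n + 1$ in place of $N.$ To see this, replace Lemma~\ref{Dependence} by Perron's theorem (\cite[Satz~57]{Perron}, see also \cite{Ploski}): {\em if $h_1, \ldots, h_{n + 1} \in \mathbb{K}[y_1, \ldots, y_n]$ have positive degrees $e_1, \ldots, e_{n + 1},$ then they satisfy a nonzero relation $A$ all of whose monomials $z^\kappa$ have $\sum_i e_i \kappa_i \le E := e_1 \cdots e_{n + 1}.$}

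Put $M := 2(2d - 1)^n.$ If $P$ is not constant, the polynomials in \eqref{Param} have positive degrees, because $t$ is an indeterminate. Moreover, $e_i \le 2d - 1$ for $i \le n$ and $e_{n + 1} \le 2(2d - 1).$ Hence $E \le M e_i$ for $i \le n$ and $2E \le M e_{n + 1},$ so that
$$\kappa_1 + \cdots + \kappa_n + 2\kappa_{n + 1} \ \le \ \frac{M}{E} \sum_i e_i \kappa_i \ \le \ M.$$
If $P$ is constant, use the relation $z_{n + 1} - P/t.$ In both cases Lemma~\ref{Relation} holds with $M$ in place of $2N - 2,$ and the proof above gives the exponent $(M + 2)/2.$
\end{remark}

\begin{example}
No exponent below $d^n$ works for all $f$ and $g,$ as a well-known example shows (see \cite{Kollar, BM}). For
$$f(x) = g(x) := (x_2 - x_1^d, \ \ldots, \ x_n - x_{n - 1}^d, \ x_n^d)$$
we have $S = \{0\}.$ At $x = (\tau, \tau^d, \ldots, \tau^{d^{n - 1}})$ we get $\dist(x, S) \ge |\tau|$ and $\|\m(x)\| = |\tau|^{d^n}.$
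\end{example}

\begin{remark}
The argument applies equally to a finite system $a_i(x) = 0,$ $b_j(x) \le 0$ of polynomials of degree at most $d.$ Indeed, $F := \sum_i a_i^2 + \sum_j (\max\{b_j, 0\})^2$ is touched from above at $y$ by $\sum_i a_i^2 + \sum_{j \in J} b_j^2,$ where $J := \{j : b_j(y) \ge 0\}.$ So the residual $\sqrt{F}$ satisfies an error bound on compact sets with exponent $N,$ or $(2d - 1)^n + 1$ by Remark~\ref{PerronRemark}. For comparison, the general exponents in \cite{LMP} grow with the number of constraints, and the one in \cite{BM} is $d^{O(n^2)}.$
\end{remark}

For $d = 1$ the exponent can be lowered to $1$ (\cite{Robinson}, \cite[Theorem~5.2]{PN}). This follows from Lemma~\ref{Touch} by a standard penalization argument (cf.\ Ioffe \cite{Ioffe}), in which a cone takes the place of the paraboloid.

\begin{theorem}\label{Affine}
If $f$ and $g$ are affine, then the conclusion of Theorem~\ref{Main} holds with $\alpha = 1.$
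\end{theorem}

\begin{proof}
Each $P \in \mathscr{P}$ is nonnegative and has degree at most $2.$ So, after an isometric change of coordinates depending on $P,$ it has the form $\mu_0 + \sum_{j \ge 1} \mu_j z_j^2$ with $\mu_0, \ldots, \mu_n \ge 0.$ Choose $\epsilon > 0$ such that $\epsilon^2$ is less than every nonzero $\mu_j,$ $0 \le j \le n,$ of every $P \in \mathscr{P}.$ If $0 < P(y) < \epsilon^2,$ then $\mu_0 = 0$ and
\begin{equation}\label{Slope}
\|\nabla \sqrt{P}(y)\|^2 \ = \ \frac{\sum_{j \ge 1} \mu_j^2 z_j^2}{\sum_{j \ge 1} \mu_j z_j^2} \ > \ \epsilon^2.
\end{equation}

Since $\dist(\cdot, S)$ is bounded on $K,$ it suffices to treat points $x$ with $F(x) < \epsilon^2.$ Let $y$ minimize the coercive function $\sqrt{F} + \epsilon \|\cdot - x\|$ on $\R^n.$ Then
$$\sqrt{F(y)} + \epsilon \|y - x\| \ \le \ \sqrt{F(x)} \ < \ \epsilon.$$
With $P$ as in Lemma~\ref{Touch}, the point $y$ is a local minimizer of $\sqrt{P} + \epsilon \|\cdot - x\|.$ If $F(y) > 0,$ this forces $\|\nabla \sqrt{P}(y)\| \le \epsilon,$ contrary to \eqref{Slope}. Hence $y \in S,$ and $\epsilon\, \dist(x, S) \le \sqrt{F(x)} \le \sqrt{2}\, \|\m(x)\|.$
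\end{proof}

We close with the global bound \cite[Theorem~5.3]{PN}. Its proof is a shortened form of the normalization argument given there.

\begin{theorem}\label{Global}
Suppose that $f$ and $g$ have positive degrees $d_f, d_g \le d$ and that $\SOL(f^\infty, g^\infty) = \{0\}.$ Let $\alpha \ge N,$ or let $\alpha = d = 1.$ Then there is $c > 0$ such that
$$c\, \min\{\dist(x, S), \dist(x, S)^{\alpha}\} \ \le \ \|\m(x)\| \quad \textrm{ for all } \quad x \in \R^n.$$
\end{theorem}

\begin{proof}
We claim that $\liminf_{\|x\| \to \infty} \|\m(x)\|/\|x\| > 0.$ If not, there are points $x^k$ with $\|x^k\| \to \infty,$ $\m(x^k)/\|x^k\| \to 0$ and $x^k/\|x^k\| \to v,$ where $\|v\| = 1.$ The identity $\min\{f - \m, g - \m\} = 0$ is preserved when its two arguments are divided by positive numbers, so
$$\min\left\{\frac{f(x^k) - \m(x^k)}{\|x^k\|^{d_f}}, \ \frac{g(x^k) - \m(x^k)}{\|x^k\|^{d_g}}\right\} = 0.$$
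In the limit, $\min\{f^\infty(v), g^\infty(v)\} = 0.$ This contradicts the hypothesis and proves the claim.

Since $\dist(x, S) \le 2\|x\|$ for large $\|x\|,$ the required inequality holds outside some ball. On that ball it follows from Theorem~\ref{Main} or Theorem~\ref{Affine}.
\end{proof}

\begin{remark}
Positivity of the degrees is assumed tacitly in \cite[Theorem~5.3]{PN}. It cannot be omitted, as is seen by taking $n = 1,$ $f(x) = 1,$ $g(x) = x$ and letting $x \to +\infty.$
\end{remark}

\begin{thebibliography}{99}

\bibitem{BM}
S.~Basu and A.~Mohammad-Nezhad, {\em Improved effective \L ojasiewicz inequality and applications}, arXiv:2211.10034.

\bibitem{CC}
L.~A. Caffarelli and X.~Cabr\'e, {\em Fully Nonlinear Elliptic Equations}, Amer. Math. Soc., Providence, 1995.

\bibitem{DK}
D.~D'Acunto and K.~Kurdyka, {\em Explicit bounds for the \L ojasiewicz exponent in the gradient inequality for polynomials}, Ann. Polon. Math. {\bf 87} (2005), 51--61.

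\bibitem{Gw}
J.~Gwo\'zdziewicz, {\em The \L ojasiewicz exponent of an analytic function at an isolated zero}, Comment. Math. Helv. {\bf 74} (1999), 364--375.

\bibitem{HP}
H.-V. H\`a and T.-S. Ph\d{a}m, {\em Genericity in Polynomial Optimization}, World Scientific, 2017.

\bibitem{Hormander}
L.~H\"ormander, {\em On the division of distributions by polynomials}, Ark. Mat. {\bf 3} (1958), 555--568.

\bibitem{HWH}
S.~Hu, J.~Wang and Z.-H. Huang, {\em Error bounds for the solution sets of quadratic complementarity problems}, J. Optim. Theory Appl. {\bf 179} (2018), 983--1000.

\bibitem{Ioffe}
A.~D. Ioffe, {\em Regular points of Lipschitz functions}, Trans. Amer. Math. Soc. {\bf 251} (1979), 61--69.

\bibitem{Kollar}
J.~Koll\'ar, {\em An effective \L ojasiewicz inequality for real polynomials}, Period. Math. Hungar. {\bf 38} (1999), 213--221.

\bibitem{KS}
K.~Kurdyka and S.~Spodzieja, {\em Separation of real algebraic sets and the \L ojasiewicz exponent}, Proc. Amer. Math. Soc. {\bf 142} (2014), 3089--3102.

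\bibitem{LMP}
G.~Li, B.~S. Mordukhovich and T.-S. Ph\d{a}m, {\em New fractional error bounds for polynomial systems with applications to H\"olderian stability in optimization and spectral theory of tensors}, Math. Program. {\bf 153} (2015), 333--362.

\bibitem{LLH}
L.~Ling, C.~Ling and H.~He, {\em Properties of the solution set of generalized polynomial complementarity problems}, arXiv:1905.00670.

\bibitem{Moreau}
J.-J. Moreau, {\em Proximit\'e et dualit\'e dans un espace hilbertien}, Bull. Soc. Math. France {\bf 93} (1965), 273--299.

\bibitem{Perron}
O.~Perron, {\em Algebra I: Die Grundlagen}, de Gruyter, Berlin, 1927.

\bibitem{PN}
T.-S. Ph\d{a}m and C.~H. Nguy\~{\^e}n, {\em Complementary problems with polynomial data}, arXiv:1908.00332.

\bibitem{Ploski}
A.~P\l oski, {\em Algebraic dependence of polynomials after O.~Perron and some applications}, in: Computational Commutative and Non-Commutative Algebraic Geometry, IOS Press, Amsterdam, 2005, 167--173.

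\bibitem{Robinson}
S.~M. Robinson, {\em Some continuity properties of polyhedral multifunctions}, Math. Programming Stud. {\bf 14} (1981), 206--214.

\bibitem{Solerno}
P.~Solern\'o, {\em Effective \L ojasiewicz inequalities in semialgebraic geometry}, Appl. Algebra Engrg. Comm. Comput. {\bf 2} (1991), 1--14.

\bibitem{YLP}
M.~Yi, G.~Li and T.~K. Pong, {\em Error bound for convex inequality systems via error-bound residual functions}, arXiv:2612.36997.

\end{thebibliography}

\end{document}
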